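# Stability of Affine-Scaling Flows for Tame Convex Problems with Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faybusovich showed that the affine-scaling flow of a convex program is linearized by the Legendre transform and that all its trajectories approach the optimal set. We show that, for large classes of problems with a self-concordant barrier and a nonempty compact optimal set, these properties survive errors which do not decay in time.

If the feasible set is semialgebraic, or definable in a polynomially bounded o-minimal structure, then every curve that follows the flow with a small enough relative error approaches the optimal value exponentially. The admissible error depends on the problem and on the starting point. Hence Dikin's algorithm with a small enough constant step converges linearly in value. This covers semidefinite programs without nondegeneracy, strict complementarity or uniqueness.

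For logarithmic barriers of concave constraints that are analytic, or smooth with individually self-concordant logarithms, the same holds. In these two cases the action-angle variables also linearize the algorithm for all time, up to an error of the order of the step, and the iterates converge.

Finally, we exhibit a convex body in $R^3$, definable from the exponential function, and a self-concordant barrier for which the algorithm fails from every starting point with every constant step in $(0,1)$.

**Key words:** convex optimization, affine scaling, action-angle variables, self-concordant barriers, o-minimal structures

## 1 Introduction

We study the problem

$$\langle c,x\rangle\to\max,\qquad x\in P. \tag{1.1}$$

Throughout, $P\subset R^n$ is closed and convex with nonempty interior, $c\ne0$, and the optimal set $S$ is nonempty and compact. Linear equality constraints are eliminated by passing to the affine hull. Let $F$ be a self-concordant barrier for $P$. The basic example is

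$$P=\{x: f_j(x)\ge0,\ j=1,\dots,m\},\qquad F=-M\sum_{j=1}^m\ln f_j, \tag{1.2}$$

where $M>0$ and the $f_j$ are concave and simultaneously positive at some point.

For smooth $f_j$ and compact $P$, Faybusovich [4] studied the field $V_c=(F'')^{-1}c$, assuming only that $F''$ is positive definite. He proved that $\dot x=V_c(x)$, $\dot c=0$ is a completely integrable Hamiltonian system. In his action-angle variables its trajectories are straight lines [4, Theorem 3.5]:

$$F'(y(\beta))=F'(y(0))+\beta c. \tag{1.3}$$

Along each trajectory the cost tends to its maximum [4, Theorem 2.6]. On these grounds he predicted that Dikin's algorithm [2],

$$x_{k+1}=x_k+\mu v(x_k),\qquad v(x)=V_c(x)/\|V_c(x)\|_x,\qquad \|h\|_x^2=F''(x)[h,h], \tag{1.4}$$

converges for nonlinear constraints when $\mu$ is small. He proposed self-concordance of the individual logarithms as a condition that keeps the steps feasible [4, Section 4].

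The results on the exact flow were extended to Legendre functions in [1]. For linear programs the algorithm is known to converge without nondegeneracy assumptions [13], [14]. With curved constraints, however, Muramatsu [7] found a semidefinite program on which it can converge to a nonoptimal point. The later positive results that we know change the method. Qian, Liao and Sun [9] use an Armijo-type step rule and prove that accumulation points are optimal. Renegar and Sondjaja [10] replace Dikin's ellipsoid by a cone. These works do not decide whether (1.4) itself converges from a given starting point once $\mu$ is small enough. The difficulty is that a constant step makes a relative error of order $\mu$ at each of infinitely many iterations.

We answer this question, and strengthen the two theorems of [4], for the following classes.

- **(A)** $P$ and $F$ are given by (1.2), the $f_j$ are concave and real-analytic on $R^n$, and $F$ is self-concordant.
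- **(B)** $P$ and $F$ are given by (1.2), the $f_j$ are concave and $C^\infty$ on $R^n$, and each $-M\ln f_j$ is self-concordant on $\{f_j>0\}$.
- **(C)** $P$ is semialgebraic or, more generally, definable in a polynomially bounded o-minimal expansion of the real field, and $F$ is any self-concordant barrier.

Class (B) is the one proposed in [4]. Class (C) includes semidefinite, second-order cone and hyperbolic programs satisfying our standing assumptions.

In all three classes, the convergence theorem extends from exact trajectories to all sufficiently accurate approximate ones, with an exponential rate. In particular, the prediction of [4] holds, with a step bound depending on the starting point (Theorem 3.4). In classes (A) and (B), relation (1.3) holds for the iterates with an error $O(\mu)$ that is uniform in time (Theorem 4.1).

Section 5 shows that convergence of the flow does not by itself imply convergence of the algorithm. Among o-minimal structures, polynomial boundedness is necessary as well as sufficient.

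## 2 Approximate Trajectories that Solve Optimization Problems

A $\nu$-self-concordant barrier, $\nu\ge1$, is a convex $C^3$ function on $int(P)$ that tends to $+\infty$ at the boundary and satisfies

$$|F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad |F'(x)[h]|\le\sqrt\nu\,\|h\|_x.$$

Since $S$ is compact, $P$ contains no line, and $\|\cdot\|_x$ is a norm. We use the same symbol for the operator norm, $\|\cdot\|_x^*$ for the dual norm, and $|\cdot|$ for the Euclidean norm. The following facts are standard [8, Chapter 2 and Appendix 1].

- **(S1)** If $\|h\|_x\le1$, then $x+h\in P$. This also holds when $\|\cdot\|_x$ is only a seminorm. Moreover, $F'(x)[z-x]\le\nu$ for $z\in P$.
- **(S2)** The trilinear form $F'''(x)$ has norm at most $2$. Along a curve of Riemannian length $l$ the local norm changes by a factor of at most $e^l$. If $r=\|y-x\|_x<1$, then $(1-r)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-r)$.
- **(S3)** If $\|u\|_x=1$, $\tau\ge0$ and $x+\tau u\in int(P)$, then $\|u\|_{x+\tau u}\ge1/(1+\tau)$.

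Our first lemma is a form of the usual comparison between a domain and its Dikin ellipsoids. Put

$$\varphi_x(z)=3\nu-F'(x)[z-x].$$

**Lemma 2.1** *Let $x,y\in int(P)$, and let $P_x$ be the set of points within $\|\cdot\|_x$-distance $1$ of $P$.*

*(a) If $z\in P_x$, then $\|z-x\|_x\le6\varphi_x(z)$.*

*(b) If $x\pm h\in P_x$, then $\|h\|_x\le18\nu$.*

*(c) For all $h$, $\|h\|_x\le18\nu(1+\|y-x\|_x)\|h\|_y$.*

**Proof:** Take $z'\in P$ with $\|z-z'\|_x\le1$, and put $r=\|z'-x\|_x$. By (S1), $\varphi_x(z)\ge\nu$. This gives (a) if $r\le4\nu+1$.

Otherwise let $f(\tau)=F(x+\tau(z'-x)/r)$. By (S3), $f'(1)\ge f'(0)+1/2$. By (S1), $(r-1)f'(1)\le\nu$. Hence $f'(0)\le-1/4$ and $\varphi_x(z)\ge2\nu+r/4$, which proves (a).

For (b), apply (a) with the sign for which $F'(x)[\pm h]\ge0$.

For (c), let $r=\|y-x\|_x>0$. Then $x'=x+(x-y)/r\in P$ and $x=(y+rx')/(1+r)$. If $\|h\|_y\le1$, it follows that $x\pm h/(1+r)\in P$, and (b) applies. ∎

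Place the origin in $S$. The optimality gap is then the linear form $g(x)=-\langle c,x\rangle$. Set

$$K_t=\{x\in P:g(x)\le t\},\qquad \sigma(x)=\|g\|_x^*.$$

The caps $K_t$ are compact. We have $F''(x)v(x)=-g/\sigma(x)$ and $g(v(x))=-\sigma(x)$. By (S1), $\sigma(x)\le g(x)$, so the unit $\|\cdot\|_x$-ball about $x$ lies in $K_{2g(x)}$.

**Definition 2.2** An *$\varepsilon$-trajectory* is a locally Lipschitz curve $x:[0,\infty)\to int(P)$ with $\|\dot x-v(x)\|_x\le\varepsilon$ almost everywhere.

Problem (1.1) is *regular* if there are affine coordinates with origin in $S$ and last coordinate $g$, a matrix $A=\mathrm{diag}(a_1,\dots,a_n)$ with $0\le a_i\le1=a_n$, a compact convex set $K$ with nonempty interior, and $\eta>0$ such that

$$d_H(t^{-A}K_t,K)=O(t^\eta),\qquad t\to0. \tag{2.1}$$

Here $d_H$ is the Hausdorff distance.

Regularity does not involve the barrier. We assume it for the rest of this section. Let $a$ be the least positive $a_i$, and let $\Pi$ be the projection onto the coordinates with $a_i>0$.

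Comparison of support functions gives the following *cancellation rule*: if the $r'$-neighborhood of a compact convex set contains a ball of radius $r>r'$, then the set contains the concentric ball of radius $r-r'$. Consequently, for positive $t$ in any bounded interval,

$$t^{-A}K_{2t}\text{ lies in a fixed ball, and }t^{-A}K_t\text{ contains a ball of fixed radius.} \tag{2.2}$$

By (2.1) there is $C_0$ such that

$$d_H(t^{-A}K_{2t},(\theta t)^{-A}K_{2\theta t})\le C_0t^\eta,\qquad t,\theta\in(0,1].$$

For $x\in int(P)$ and $t=g(x)$ define

$$R(x)=\max_{|u|\le1}\|t^Au\|_x,\qquad \rho(x)=C_0t^\eta R(x).$$

Put $\delta=1/(1100\nu)$. Call $x$ *good* if $t<1$, $\rho(x)<1/2$, and there is $\beta\ge0$ such that

$$d=F'(x)+\beta g\quad\text{satisfies}\quad\|d\circ\Pi\|_x^*<\delta. \tag{2.3}$$

Good points form an open set. At a good point, for every $\theta\in(0,1]$,

$$K_{2t}\text{ and }\theta^{-A}K_{2\theta t}\text{ are at Hausdorff distance less than }1/2\text{ in }\|\cdot\|_x. \tag{2.4}$$

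Condition (2.3) places no restriction on $d$ along $\ker A$. Errors in those directions can in fact accumulate (Remark 5.3).

**Lemma 2.3** *Let $x$ be good, $\theta\in(0,1]$ and $\hat x=\theta^Ax$. Then $\hat x\in int(P)$ and*

$$\|h\|_x/(18\nu)\le\|\theta^Ah\|_{\hat x}\le36\nu\|h\|_x, \tag{2.5}$$

$$\|\Pi x\|_x\le22\nu,\qquad\|\theta^A\|_x\le44\nu,\qquad\|\theta^A\Pi\|_x\le C_2\theta^a, \tag{2.6}$$

*where $C_2$ depends only on $\nu$ and $A$.*

**Proof:** By (2.4) and cancellation, $\theta^Az\in P$ whenever $\|z-x\|_x\le1/2$. Thus $\hat x$ is interior, and Lemma 2.1(b) gives the upper bound in (2.5). If $\|\theta^Ah\|_{\hat x}\le1$, then $x\pm h\in\theta^{-A}K_{2\theta t}\subset P_x$. This gives the lower bound.

Let $\|z-x\|_x\le1/2$ and $Z=\|\theta^Az-x\|_x$. The vector $\theta^Az-z$ is fixed by $\Pi$, and $g$ is nonpositive on it. By (2.3),

$$-F'(x)[\theta^Az-z]\le\delta(Z+1/2).$$

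Lemma 2.1(a) now yields $Z\le21\nu+6\delta(Z+1/2)$, whence $Z\le22\nu$. Taking $z=x$ and $\theta\to0$ proves the first bound in (2.6). Taking $z=x\pm h/2$ with $\|h\|_x=1$ proves the second.

Distinct powers of $\theta$ are linearly independent. So each spectral projection of $A$ is a fixed linear combination of finitely many matrices $\theta_i^A$, $\theta_i\in(0,1]$. Its norm is therefore bounded in terms of $\nu$ and $A$, and the third bound follows. ∎

**Proposition 2.4** *There are $\kappa>0$, depending only on $\nu$, and $\varepsilon_*>0$, depending only on $\nu$ and $A$, such that every $\varepsilon_*$-trajectory starting at a good point satisfies*

$$g(x(\tau))\le e^{-\kappa\tau}g(x(0)),\qquad\tau\ge0.$$

**Proof:** Let $L>0$, to be chosen below, and take $\varepsilon_*\le1/2$ with $\varepsilon_*Le^{2L}\le\delta$. Along the trajectory, $dg/d\tau\le-\sigma/2$. Fix $\tau\in[0,L]$ and write

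$$x=x(0),\quad x'=x(\tau),\quad t=g(x),\quad\theta=g(x')/t\in(0,1].$$

Integrating $F''\dot x=-g/\sigma+F''(\dot x-v)$ and using (S2), we get

$$F'(x')=F'(x)-bg+e,\qquad b\ge0,\quad\|e\|_x^*\le\delta. \tag{2.7}$$

We first show that $x'$ is close to $\hat x=\theta^Ax$. Let $u=\theta^{-A}x'-x$. Then $x'-\hat x=\theta^Au$ and $g(u)=g(\theta^Au)=0$. By (2.4), $x+u\in P_x$. Apply Lemma 2.1(a) at $x$ to the point $x+u$, and at $x'$ to the point $\hat x$. Adding the two inequalities gives

$$\begin{aligned}\|u\|_x+\|\theta^Au\|_{x'}&\le36\nu+6\big(F'(x')[\theta^Au]-F'(x)[u]\big)\\&=36\nu+6\big(d[\theta^Au-u]+e[\theta^Au]\big)\\&\le36\nu+6\cdot89\nu\delta\|u\|_x\le36\nu+\tfrac12\|u\|_x.\end{aligned}$$

Hence $\|u\|_x\le72\nu$ and $\|x'-\hat x\|_{x'}\le36\nu$. By (2.5), $\|x'-\hat x\|_{\hat x}$ is also bounded in terms of $\nu$. Lemma 2.1(c), applied in both directions, and (2.5) give

$$C_1^{-1}\|h\|_x\le\|\theta^Ah\|_{x'}\le C_1\|h\|_x. \tag{2.8}$$

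The constant $C_1$ depends only on $\nu$. In particular, it is independent of $L$.

Taking $h=\Pi x$, we find

$$\sigma(x')\ge\frac{g(\theta^A\Pi x)}{\|\theta^A\Pi x\|_{x'}}\ge\frac{g(x')}{22\nu C_1}.$$

This proves the assertion on $[0,L]$ with $\kappa=1/(44\nu C_1)$.

It remains to choose $L$ so that $x(L)$ is good. By (2.8), $R(x')\le C_1R(x)$, so

$$\rho(x')\le C_1\theta^\eta\rho(x).$$

Next, $F'(x')+(\beta+b)g=d+e$. Every vector of $\|\cdot\|_{x'}$-norm at most $1$ has the form $\theta^Ah$ with $\|h\|_x\le C_1$. By (2.3), (2.6) and (2.7),

$$\|(d+e)\circ\Pi\|_{x'}^*\le2\delta C_1C_2\theta^a.$$

At $\tau=L$ we have $\theta\le e^{-\kappa L}$. Choose $L$ with $C_1e^{-\kappa\eta L}<1$ and $2C_1C_2e^{-\kappa aL}<1$. Then $x(L)$ is good, and the argument repeats on each subsequent interval of length $L$. ∎

**Theorem 2.5** *Let (1.1) be regular and let $F$ be a $\nu$-self-concordant barrier. For every compact $X\subset int(P)$ there are $\varepsilon,C>0$ such that every $\varepsilon$-trajectory starting in $X$ satisfies*

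$$g(x(\tau))\le Ce^{-\kappa\tau},\qquad\tau\ge0.$$

*Here $\kappa>0$ depends only on $\nu$.*

**Proof:** Fix $x_0\in X$. For $\beta\ge0$ let $y=y(\beta)$ minimize $F-F'(x_0)+\beta g$, which is coercive by (S3). This curve satisfies (1.3), so $dy/d\beta=\sigma(y)v(y)$. It is a reparametrized integral curve of $v$, and it stays in $K_{g(x_0)}$.

Put $t=g(y)$. Applying (S1) with $z=0$ gives $\beta t\le\nu+F'(x_0)[y]$. Thus $t\to0$, as in [4, Theorem 2.6].

For $z\in K_t$ the quantity

$$\varphi_y(z)=3\nu+\beta g(z-y)-F'(x_0)[z-y]$$

is bounded above independently of $\beta$. By Lemma 2.1(a), $K_t$ has bounded $\|\cdot\|_y$-diameter. By (2.2), $R(y)$ is bounded, so $\rho(y)\to0$.

If $\|h\|_y\le1$, then $y\pm h\in K_{2t}$, and so $|\Pi h|=O(t^a)$. Hence $\|F'(x_0)\circ\Pi\|_y^*\to0$. It follows that $y(\beta)$ is good for large $\beta$.

Thus the integral curve of $v$ from $x_0$ is at a good point at some finite time $\tau_1$. The field $v$ is $C^1$ and the set of good points is open. By Gronwall's inequality, for small $\varepsilon$ every $\varepsilon$-trajectory starting near $x_0$ is also at a good point at time $\tau_1$. Apply Proposition 2.4 from that time on, and cover $X$ by finitely many such neighborhoods. ∎

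**Corollary 2.6** *Under the same assumptions there are $\mu_0,C>0$ such that, if $x_0\in X$ and $x_{k+1}=x_k+\mu_kv(x_k)$ with $0<\mu_k\le\mu_0$ and $\sum\mu_k=\infty$, then*

$$g(x_k)\le C\exp\Big(-\kappa\sum_{i<k}\mu_i\Big).$$

*In particular, (1.4) converges linearly in value for $0<\mu\le\mu_0$.*

**Proof:** Differentiation gives

$$Dv(x)h=-F''(x)^{-1}F'''(x)[h,v,\cdot]+\tfrac12F'''(x)[h,v,v]\,v.$$

Hence $\|Dv(x)h\|_x\le3\|h\|_x$. For $\mu_0\le1/2$, the local norms on a step from $x_k$ are within a factor $2$ of $\|\cdot\|_{x_k}$. Therefore $\|v(x)-v(x_k)\|_x\le24\mu_0$ on that step. The polygon through the iterates, traversed with velocity $v(x_k)$ on its $k$-th edge, is a $24\mu_0$-trajectory. ∎

**Remark 2.7** The dependence of $\mu_0$ on $X$ cannot be removed. This is the phenomenon found by Muramatsu [7]. For a short instance, minimize $t$ subject to $q=t-y^2\ge0$, with $F=-\ln q$. Here $\sigma^2=q^2+2y^2q$, and one step gives

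$$y^+=y-\frac{\mu yq}{\sigma},\qquad q^+=q\Big(1-\frac{\mu q}\sigma-\frac{\mu^2y^2q}{\sigma^2}\Big)\le q\Big(1-\frac{\mu^2}2\Big).$$

Since $|y^+-y|\le\mu\sqrt{q/2}$, the total change of $y$ is at most $3\sqrt{q_0}/\mu$. The algorithm therefore fails if $3\sqrt{q_0}<\mu|y_0|$.

## 3 Regular Problems

We now verify (2.1). Anisotropic rescaling of this kind is familiar for convex hypersurfaces of finite type [12].

We use the following facts about o-minimal expansions of the real field [3], [5]. A bounded definable function of $t>0$ has a limit as $t\to0$. If the structure is polynomially bounded, a definable function that is not identically zero near $0$ is asymptotic to $Ct^\alpha$ with $C\neq0$, and $t^\alpha$ is definable. The semialgebraic sets form a polynomially bounded o-minimal structure. So do the sets definable from restricted analytic functions.

**Proposition 3.1** *Suppose that $d_H(K_t,\tilde K_t)=O(t^2)$ for a family $\tilde K_t$ definable in a polynomially bounded o-minimal structure. Then (1.1) is regular, with the origin at any point of $S$, and $\ker A=\mathrm{span}\,S$.*

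**Proof:** For a linear form $\ell\neq0$ put $m_\ell(t)=\max_{K_t}|\ell|$. For $t\le1$ we have $tK_1\subset K_t\subset K_1$, so $t\,m_\ell(1)\le m_\ell(t)\le m_\ell(1)$. Since $m_\ell$ differs from a definable function by $O(t^2)$, it is asymptotic to a positive multiple of $t^{a(\ell)}$, where $0\le a(\ell)\le1$. Also $a(g)=1$.

The subspaces $\{\ell:a(\ell)\ge\alpha\}\cup\{0\}$ form a finite flag. Choose as coordinates a basis adapted to this flag, with $g$ last, and let $a_i$ be the exponents of its elements. A form has positive exponent exactly when it vanishes on $S$. Hence $\ker A=\mathrm{span}\,S$.

The sets $t^{-A}K_t$ are uniformly bounded and lie within $O(t)$ of the definable sets $t^{-A}\tilde K_t$. The distance functions of the latter converge pointwise to a definable function. By Blaschke's selection theorem, $t^{-A}K_t$ converges to a definable compact convex set $K\ni0$. The definable function $d_H(t^{-A}\tilde K_t,K)$ tends to zero, so it is bounded by a positive power of $t$. This gives (2.1).

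It remains to show that $K$ has interior. From $K_{\theta t}\subset K_t$ we get $\theta^AK\subset K$ for $0<\theta\le1$. So the span of $K$ is $A$-invariant. If it were proper, it would be annihilated by a nonzero combination $\ell$ of coordinates having one common exponent $\alpha$. Then $m_\ell(t)=o(t^\alpha)$, contrary to the choice of an adapted basis. ∎

For constraints of the form (1.2), put the origin in the relative interior of $S$ and set

$$V=\mathrm{span}\,S,\qquad J=\{j:f_j(0)=0\}.$$

The next proof follows the pattern of error bounds for convex quadratic inequalities [15].

**Lemma 3.2** *In classes (A) and (B), each $f_j$, $j\in J$, is invariant under translations by $V$. In class (B) there is also a rational $\alpha>0$ such that $\mathrm{dist}(x,V)=O(t^\alpha)$ on $K_t$.*

**Proof:** A concave function on $R^n$ that is bounded below on a line is constant along every parallel line. In class (A), a function $f_j$ with $j\in J$ vanishes on $S$ by concavity, and hence on $V$ by analyticity. This settles class (A).

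Consider class (B). For $j\in J$ define the subspace

$$\Lambda_j=\{u:f_j'(0)[u]=0,\ f_j''(0)[u,u]=0\}.$$

We claim that $f_j$ is invariant under $\Lambda_j$. Let $u\in\Lambda_j$ and $f_j(\bar x)>0$. Since $f_j''(0)$ is semidefinite, $f_j''(0)[u,\cdot]=0$, and so $f_j'(s\bar x)[u]=O(s^2)$. The function $f_j''(s\bar x)[u,u]$ has its maximum $0$ at $s=0$, so it too is $O(s^2)$. Moreover, $f_j(s\bar x)\ge sf_j(\bar x)$ for $0<s<1$.

Thus the local seminorm of $u$ at $s\bar x$, computed for $-M\ln f_j$, tends to zero as $s\downarrow0$. By (S1), $f_j\ge0$ on the line $Ru$. This proves the claim.

Let $W$ be the common kernel of all forms $\ell$ for which $m_\ell(t)$ is bounded by some positive power of $t$ as $t\to0$. Then $S\subset W\subset\ker g$, and $\mathrm{dist}(x,W)=O(t^\alpha)$ on $K_t$ for some rational $\alpha>0$. Put $J_0=\{j\in J:W\subset\Lambda_j\}$.

Suppose that no point of $W$ makes all $f_j$, $j\notin J_0$, positive. By the convex theorem of the alternative [11, Theorem 21.1], there are $\lambda_j\ge0$, not all zero, with $\sum_{j\notin J_0}\lambda_jf_j\le0$ on $W$. Fix $j$ with $\lambda_j>0$. Then $0\le f_j\le Ct^\alpha$ on $K_t$, and in particular $j\in J$.

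For $x\in K_t$, apply Taylor's formula to $f_j(sx)$ and $f_j(sx/2)$ with $s=t^{\alpha/3}$. It gives

$$f_j'(0)[x]=O(t^{2\alpha/3}),\qquad f_j''(0)[x,x]=O(t^{\alpha/3}).$$

So every form vanishing on $\Lambda_j$ is $O(t^{\alpha/6})$ on $K_t$. This means $W\subset\Lambda_j$, a contradiction.

Hence some $u\in W$ has $f_j(u)>0$ for all $j\notin J_0$. The other $f_j$ vanish on $W$. A neighborhood of $u$ in $W$ therefore lies in $S$, and $W=V$. Since $0$ is in the relative interior of $S$, concavity gives $f_j(0)>0$ for $j\notin J_0$. Thus $J=J_0$. ∎

**Proposition 3.3** *Problems of class (B) are regular, with $\ker A=V$.*

**Proof:** Write $x=(w,y)\in V\times V^\perp$, and let

$$P'=\{y:f_j(0,y)\ge0,\ j\in J\}.$$

By Lemma 3.2, $P$ coincides with $V\times P'$ near the origin. So $0$ is the unique minimizer of $g$ on $P'$. For small $t$ the caps $K'_t$ of $P'$ satisfy $\{0\}\times K'_t\subset K_t$. Hence $|y|\le Ct^\alpha$ on $K'_t$.

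Choose Taylor polynomials $p_j$ such that, for small $t$, $|f_j(0,y)-p_j(y)|\le t^3$ whenever $|y|\le Ct^\alpha$. The semialgebraic family

$$\tilde K_t=\{y:|y|\le Ct^\alpha,\ g(y)\le t,\ p_j(y)\ge-t^3,\ j\in J\}$$

satisfies $K'_t\subset\tilde K_t$.

Fix $\bar y$ with $g(\bar y)\le1$ and $f_j(0,\bar y)>0$, $j\in J$. If $y\in\tilde K_t$ and $s=C't^2$ with $C'$ large, concavity gives $(1-s)y+st\bar y\in K'_t$. Thus $d_H(K'_t,\tilde K_t)=O(t^2)$. By Proposition 3.1 the problem on $P'$ is regular, with some matrix $A'$ having positive diagonal and some limit body $K'$.

For $j\notin J$ we have $f_j(0)>0$. Also $f_j(w,y)-f_j(w,0)=O(t^\alpha)$ for bounded $w$ and $y\in K'_t$. By concavity, for large $C''$ and small $t$ the map

$$(w,y)\mapsto((1-C''t^\alpha)w,y)$$

sends $K_t$ into $S\times K'_t$, and sends $S\times K'_t$ into $K_t$. Therefore (2.1) holds with $A=0\oplus A'$ and $K=S\times K'$. ∎

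**Theorem 3.4** *Let the problem belong to class (A), (B) or (C), and let $X\subset int(P)$ be compact. There are $\varepsilon,\mu_0,C>0$ such that every $\varepsilon$-trajectory starting in $X$, and every sequence (1.4) starting in $X$ with $0<\mu\le\mu_0$, satisfy*

$$g(x(\tau))\le Ce^{-\kappa\tau},\qquad g(x_k)\le Ce^{-\kappa\mu k}.$$

*Here $\kappa>0$ depends only on $\nu$.*

**Proof:** In classes (A) and (C), the family $K_t$, $0<t\le1$, is itself definable in a polynomially bounded structure, so Proposition 3.1 applies. Class (B) is covered by Proposition 3.3. Now use Theorem 2.5 and Corollary 2.6. ∎

## 4 Action-Angle Variables in Discrete Time

The symplectic diffeomorphism of [4, Theorem 3.5] is, up to the factor $M$, the map $(x,c)\mapsto(-F'(x),c)$. We show that it linearizes Dikin's algorithm with an error that does not grow with time.

**Theorem 4.1** *Let the problem belong to class (A) or (B), and let $X\subset int(P)$ be compact. There are $\mu_0,C>0$ with the following property. Let $x_k$ be given by (1.4), with $x_0\in X$ and $0<\mu\le\mu_0$. Let $y(\beta)$ be the trajectory (1.3) through $x_0$, and put $\beta_k=\sum_{i<k}\mu/\sigma(x_i)$. Then, for all $k$,*

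$$\|F'(x_k)-F'(x_0)-\beta_kc\|_{x_k}^*\le C\mu, \tag{4.1}$$

$$\|x_k-y(\beta)\|_{x_k}\le C\mu,\qquad\beta_k\le\beta\le\beta_{k+1}. \tag{4.2}$$

*Both $x_k$ and $y(\beta)$ converge to points of the relative interior of $S$, and the two limits are at distance at most $C\mu$.*

**Proof:** Constants $C$ below do not depend on $k$, $\mu\le1/2$ or $x_0\in X$. Put $t_i=g(x_i)$, $h_i=x_{i+1}-x_i$ and

$$e_i=F'(x_{i+1})-F'(x_i)-F''(x_i)h_i.$$

By (S2), $\|e_i\|_{x_i}^*\le\mu^2/(1-\mu)$. The form in (4.1) equals $E_k=\sum_{i<k}e_i$.

For a form $\ell$ write $|\ell|_t=|\ell\circ t^A|$. By (2.2),

$$|t_i^{-A}h|\le C\|h\|_{x_i},\qquad\|\ell\|_{x_i}^*\le C|\ell|_{t_i}. \tag{4.3}$$

Assume inductively that $|E_i|_{t_i}\le1$ for $i\le k$. For $z\in K_{t_i}$,

$$\varphi_{x_i}(z)=3\nu+\beta_ig(z-x_i)-(F'(x_0)+E_i)[z-x_i]\le C.$$

Lemma 2.1(a) and (2.2) give $R(x_i)\le C$. Taking $z=0$ also gives $\|x_i\|_{x_i}\le C$, so $\sigma(x_i)\ge t_i/C$. Consequently

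$$t_{i+1}\le(1-\mu/C)t_i,\qquad|e_i|_{t_i}\le C\mu^2. \tag{4.4}$$

It follows that

$$|E_{k+1}\circ\Pi|_{t_{k+1}}\le C\mu^2\sum_{i\le k}(t_{k+1}/t_i)^a\le C\mu. \tag{4.5}$$

We now estimate $E_{k+1}$ on $V=\ker A$. By Lemma 3.2, derivatives of $F$ in directions of $V$ coincide with those of

$$G=-M\sum_{j\notin J}\ln f_j.$$

For $x\in[x_i,x_{i+1}]$ we have $\|x\|_x\le C$. Concavity then gives

$$f_j(0)\le f_j(x)-f_j'(x)[x]\le Cf_j(x). \tag{4.6}$$

So the derivatives of $G$ up to order three are uniformly bounded on these segments.

Let $w_i=h_i-\Pi h_i\in V$. Since $g(w_i)=0$, we have $F''(x_i)[h_i,w_i]=0$. By (4.3),

$$|w_i|^2\le C\|w_i\|_{x_i}^2=-C\,G''(x_i)[\Pi h_i,w_i]\le C|\Pi h_i|\,|w_i|.$$

Therefore

$$|h_i|\le C|\Pi h_i|\le C\mu t_i^a. \tag{4.7}$$

By Taylor's formula for $G$, the restriction of $e_i$ to $V$ has norm at most $C|h_i|^2$. By (4.4) and (4.7), the sum of these norms is at most $C\mu$. Together with (4.5) this gives $|E_{k+1}|_{t_{k+1}}\le C\mu$. For small $\mu_0$ the induction closes, and (4.1) follows from (4.3).

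Let $\beta\in[\beta_k,\beta_{k+1}]$ and $r=\|y(\beta)-x_k\|_{x_k}$. By (S3), (1.3) and (4.1),

$$\frac{r^2}{1+r}\le\big(F'(y(\beta))-F'(x_k)\big)[y(\beta)-x_k]\le(C+1)\mu r.$$

For small $\mu_0$ this gives (4.2).

By (4.4) and (4.7), $\sum|h_i|<\infty$. So $x_k$ converges to a point of $S$. By (4.6), $f_j\ge1/C$ at this point for $j\notin J$, and it lies in the relative interior of $S$.

Finally, $\beta_k\to\infty$. By (4.2) and (4.3), all limit points of $y(\beta)$ are within $C\mu$ of $\lim x_k$. Since $\mu$ can be arbitrarily small, $y(\beta)$ converges, and its limit satisfies the same lower bounds on the $f_j$. ∎

**Remark 4.2** In classes (A) and (B), the last assertion removes the uniqueness hypothesis from [4, Corollary 2.7]. For convergence of the exact central path with analytic data, see the earlier work [6].

## 5 A Problem on which the Algorithm Always Fails

The notation in this section is local. For $0<t<1$ put

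$$\omega(t)=\int_0^1t^\alpha\,d\alpha=\frac{t-1}{\ln t}.$$

This function is increasing and concave, and it tends to $0$ as $t\to0$. The integral shows that $|\omega''|$ is decreasing and that, for some $c_0>0$,

$$t\le\omega\le1,\quad t\omega'\le\omega,\quad t|\omega'''|\le2|\omega''|,\quad t^2|\omega''|\ge\frac{c_0}{(1+|\ln t|)^2}. \tag{5.1}$$

For $(t,y,w)\in R^3$ with $0<t<1$ set

$$Y=y^2/t,\qquad b=1-w,\qquad q=w+\omega(t)-Y.$$

The function $q$ is concave. Let $P$ be the closure of the bounded convex set $\{0<t<1,\ y>0,\ b>0,\ q>0\}$. We minimize $t$ on $P$; the optimal value is $0$. Let

$$F=16F_0,\qquad F_0=-\ln t-\ln(1-t)-\ln y-\ln b-\ln q.$$

**Theorem 5.1** *The function $F$ is a self-concordant barrier for $P$, and $t\to0$ along every trajectory of $V_c$. Nevertheless, for every $x_0\in int(P)$ and every $\mu\in(0,1)$, the iterates (1.4) satisfy $\lim t_k>0$.*

**Proof:** For a vector $h=(h_t,h_y,h_w)$ put

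$$s=-h_t/t,\quad r=h_y/y,\quad z=-h_w/b,\quad u=q'[h]/q,\quad p=2Y/q,$$

$$Q=-q''[h,h]/q=p(r+s)^2+t^2|\omega''|s^2/q.$$

Then

$$F_0''[h,h]=s^2+\Big(\frac{ts}{1-t}\Big)^2+r^2+z^2+u^2+Q. \tag{5.2}$$

Since $Y'''[h,h,h]=3sY''[h,h]$, (5.1) gives $|q'''[h,h,h]|\le3|s|Qq$. The third derivative of $-\ln q$ is thus bounded in absolute value by $3|s|Q+3|u|Q+2|u|^3$. Hence

$$|F_0'''[h,h,h]|\le8F_0''[h,h]^{3/2},$$

and $F$ is a self-concordant barrier with $\nu=80$. The assertion about trajectories was established at the beginning of the proof of Theorem 2.5, where regularity was not used.

Now let $h$ be a step of (1.4). We omit the index $k$ and mark values at the next iterate by $+$. We have $s>0$, and (5.2) equals $\lambda^2$, where $\lambda=\mu/4<1/4$.

Suppose that $t_k\to0$. After discarding finitely many iterates, we may assume $\omega(t_k)\le1/6$ for all $k$.

The form $F_0''h$ vanishes in the $w$ and $y$ directions. This means that

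$$u/q=z/b,\qquad(1+p)r=p(u-s). \tag{5.3}$$

Directly from the definitions and the monotonicity of $|\omega''|$,

$$\frac{b^+}b=1+z,\qquad\frac{q^+}q\le1+u-\frac Q2,\qquad\frac{Y^+}Y=\frac{(1+r)^2}{1-s}. \tag{5.4}$$

*Step 1: $p$ is bounded below.* By (5.4), the arithmetic-geometric mean inequality and (5.3),

$$\sqrt{p^+}\ge\frac{\sqrt p\,(1+r)}{1+(u-s)/2}=\frac{\sqrt p\,(1+r)}{1+r(1+p)/(2p)}. \tag{5.5}$$

If $p\ge1$, the numerator exceeds the denominator by

$$(\sqrt p-1)(1+r)+\frac{r(p-1)}{2p}\ge(\sqrt p-1)(1-2|r|)\ge0.$$

So $p\ge1$ implies $p^+\ge1$.

Put $D=-(uq+zb)$. By (5.3),

$$u=-\frac{qD}{q^2+b^2},\qquad z=-\frac{bD}{q^2+b^2}. \tag{5.6}$$

Differentiating the identity $q+b+Y=1+\omega$ gives $D=st\omega'+Y(2r+s)$. Substituting (5.3) and (5.6), we obtain

$$D\Big(1+\frac{2pYq}{(1+p)(q^2+b^2)}\Big)=s\Big(t\omega'+Y\frac{1-p}{1+p}\Big). \tag{5.7}$$

If $p<1$, then $D>0$, so $u<0$ and $r<0$. In this case (5.5) gives $p^+\ge p$. Thus $p_k\ge p_*=\min(p_0,1)$ for all $k$.

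*Step 2: $\sum(|u_k|+|z_k|)<\infty$.* First, $\sum\max(D_k,0)<\infty$. Indeed, if $p_k<1$ for all $k$, then $0<D\le(q+b)-(q^++b^+)$, and the sum telescopes. Otherwise $p_k\ge1$ eventually. Then (5.7) and concavity give $D\le st\omega'\le\omega(t)-\omega(t^+)$, and the sum again telescopes.

Next, $D>0$ implies $q+b\ge1/2$. If $p<2$, this follows from $Y<q$ and $q+b+Y\ge1$. If $p\ge2$, then (5.7) gives $Y<3\omega\le1/2$, with the same conclusion.

By (5.6), therefore, $z\ge-3\max(D,0)$. So the negative parts of the $z_k$ are summable. Since $b_k=b_0\prod_{i<k}(1+z_i)$ is bounded above, the positive parts are summable too. Hence $b_k$ has a positive limit, and $u_k=z_kq_k/b_k$ is absolutely summable.

*Step 3: $q_k$ decays geometrically.* We have $|r+s|\le\sqrt{Q/p_*}$. By (5.2),

$$\lambda\le3s+|r+s|+|u|+|z|+\sqrt Q.$$

So $s\ge\lambda/4-C\sqrt Q$ for large $k$. By (5.4),

$$\ln\frac{Y^+}Y\le-s+2(r+s)+\frac{(r+s)^2}{1-s}\le-\frac\lambda4+C'\sqrt Q.$$

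Choose $N$ so large that $C'\sqrt Q-NQ/2\le\lambda/8$ for all $Q\ge0$. Then, for large $k$, the increment of $\ln(q^NY)$ is at most $-\lambda/8+N|u_k|$. By Step 2, $q_k^NY_k$ decays geometrically. Since $q\le2Y/p_*$, so does $q_k$.

*Step 4: a contradiction.* As $s_k\le1/4$, we have $|\ln t_k|=O(1+k)$. From $t^2|\omega''|s^2/q\le Q\le1$ and (5.1),

$$s_k\le C(1+k)\sqrt{q_k}.$$

Thus $\sum s_k<\infty$, and $t_k=t_0\prod_{i<k}(1-s_i)$ has a positive limit. This contradicts $t_k\to0$. Since $t_k$ is decreasing, the theorem follows. ∎

**Corollary 5.2** *For an o-minimal expansion of the real field, the following are equivalent.*

*(i) The structure is polynomially bounded.*

*(ii) For every definable convex body, every $c\neq0$, every self-concordant barrier and every interior starting point, (1.4) converges in value to the optimum for all sufficiently small $\mu>0$.*

**Proof:** Theorem 3.4 shows that (i) implies (ii). By Miller's theorem [5], an o-minimal expansion of the real field that is not polynomially bounded defines the exponential function. It then defines the body of Theorem 5.1. ∎

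**Remark 5.3** Theorem 4.1 does not extend to class (C). Replace $\omega$ by $0$, so that $P$ becomes a spectrahedron. For small $\mu$, Theorem 3.4 gives $t_k\to0$. Steps 1–3 remain valid, so $q_k\to0$ while $b_k$ has a positive limit. Hence the first integral $\partial F/\partial w=16(1/b-1/q)$ of the flow tends to $-\infty$ along the iterates. Testing on the vector $(0,0,1)$ shows that the left side of (4.1) has lower limit at least $4$. The algorithm approaches the optimal set here even though (4.1) fails.

## 6 Concluding Remarks

In the action-angle variables of [4], the errors of a discretization add up. Their size is measured in a norm that changes with the caps $K_t$. When the caps shrink according to power laws, errors transverse to the optimal set are damped geometrically. In classes (A) and (B) the errors along the optimal set are summable. In class (C) they may grow, but too slowly to spoil the approximation (2.1). In Theorem 5.1 the caps approach the optimal segment only at a logarithmic rate, and the accumulated error stops the algorithm.

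Our hypotheses are stronger than those that [4] needs for the exact flow. Theorem 5.1 shows that some hypothesis beyond self-concordance is needed for the algorithm. The constraint $q$ in that example is not smooth at the optimal segment. We do not know whether failure for all small $\mu$ is possible when the $f_j$ are concave and smooth on all of $R^n$ and only the sum (1.2) is self-concordant. We also give no estimate of $\mu_0$ in terms of the input size, so our results are not complexity bounds.
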